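# A Short Proof of the Regret Bound for Monotonic Gaussian Process Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## 1 Gaussian Process Regression under Monotonicity

This note gives a short proof of the regret bound for the pricing algorithm GP-TS-M, Theorem EC.1 of Weaver, Kumar, and Jain (2025), henceforth WKJ. The idea is to center demand at its *truncated* posterior mean and scale it by its *untruncated* standard deviation. This removes both their Assumption 1 and their error term $\mathcal E_T$. One constant in the published statement has to be corrected, and Section 3 shows that ours is the smallest possible.

Let $P\subset[0,1]$ be a set of $d$ prices. Let $Q$ be the law of a centered Gaussian process with $C^1$ paths and kernel $k$, where $k(p,p)\le1$. The demand curve $f$ is drawn from $Q$ conditioned on the event

$$\mathcal M=\{f: f'(p)\le0\text{ for all }p\in P\},\qquad Q(\mathcal M)>0.$$

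In round $t$ the firm chooses $p_t\in P$ and observes $y_t=f(p_t)+\varepsilon_t$, with independent $N(0,\sigma^2)$ errors.[^1] We write $\mathbb E_t$ for expectation given the prices and observations before round $t$.

By Bayes' rule, the posterior before round $t$ has density with respect to $Q$ proportional to

$$\mathbf 1_{\mathcal M}(f)\prod_{s<t}e^{-(y_s-f(p_s))^2/2\sigma^2}.$$

Without the indicator, this is the usual Gaussian regression posterior, which we call $Q_t$. The true posterior is therefore $Q_t(\,\cdot\mid\mathcal M)$.

Let $m_t(p)=\mathbb E_t[f(p)]$ be the true posterior mean, and let $\mu_t(p)$ and $\sigma_t^2(p)$ be the mean and variance of $f(p)$ under $Q_t$. Writing $P_t=(p_1,\dots,p_t)$ and $K$ for kernel matrices, we have (Williams and Rasmussen 2006, Chapter 2)

$$\sigma_t^2(p)=k(p,p)-K(p,P_{t-1})\,[K(P_{t-1},P_{t-1})+\sigma^2I]^{-1}K(P_{t-1},p)\le1.\tag{1}$$

[^1]: Gaussian errors, exact posterior sampling, and $k(p,p)\le1$ are the conventions on which WKJ's proof also relies. We make no claim about the binary purchase data or the basis function approximation in their simulations.

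## 2 Regret Bound

GP-TS-M draws a fresh curve $f_t$ from the posterior and plays $p_t=\arg\max_{p\in P}pf_t(p)$. Let $p^*=\arg\max_{p\in P}pf(p)$, with ties broken by the same fixed rule. Given the history, $p_t$ is independent of $f$ and has the same law as $p^*$. The Bayesian regret and the maximal information gain are

$$BR_T=\sum_{t=1}^T\mathbb E[p^*f(p^*)-p_tf(p_t)],\qquad \gamma_T=\max_{x\in P^T}\tfrac12\log\det\big(I+\sigma^{-2}K(x,x)\big).$$

We abbreviate

$$L=\log(1+\sigma^{-2}),\qquad \ell_T=\log\big(T^2d/\sqrt{2\pi}\big),$$

and take $T^2d\ge3$, which is exactly the range in which $\sqrt{\ell_T}$ is real.

Monotonicity enters only through the following lemma. Its proof uses the classical theorem of Prékopa (1973): *if $h\ge0$ is log-concave on $\mathbb R\times\mathbb R^n$, then $\lambda\mapsto\int h(\lambda,w)\,dw$ is log-concave.*

**LEMMA 1.** *Let $X$ be a Gaussian vector, possibly degenerate, and let $S$ be a closed convex set with $\mathbb P(X\in S)>0$. Let $Y$ be a coordinate of $X$ with variance $s^2$, and put $m=\mathbb E[Y\mid X\in S]$. Then*

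$$\mathbb E[e^{\lambda(Y-m)}\mid X\in S]\le e^{\lambda^2s^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

*Proof.* Write $X=x+AW$ and $Y=y+u\cdot W$, where $W$ has the standard normal density $\varphi$ and $|u|=s$. Completing the square gives

$$\mathbb E\big[e^{\lambda Y}\mathbf 1_S(X)\big]=e^{\lambda y+\lambda^2s^2/2}\int\mathbf 1_S\big(x+A(w+\lambda u)\big)\,\varphi(w)\,dw.$$

The integrand is log-concave in $(\lambda,w)$. By Prékopa's theorem, the smooth function

$$\psi(\lambda)=\log\mathbb E[e^{\lambda(Y-m)}\mid X\in S]-\lambda^2s^2/2$$

is concave. Since $\psi(0)=\psi'(0)=0$, we have $\psi\le0$. □

**THEOREM 1.** *The Bayesian regret of GP-TS-M satisfies*

$$BR_T\le\mathbb E\left[\sqrt{\sum_{t=1}^Tp_t^2}\right]\sqrt{\frac{4\gamma_T\ell_T}{L}}+1\le\sqrt{\frac{4T\gamma_T\ell_T}{L}}+1.$$

**Interpreting the Bound:** The first inequality keeps WKJ's path-dependent factor, with the expectation outside the square root. Neither inequality depends on how likely a Gaussian draw is to be monotonic, before or after data are observed.

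**Discussion of Earlier Proofs.** The only earlier proof we know for the monotonic model is WKJ's, which adapts the confidence bound argument of Russo and Van Roy (2014). It builds time-varying confidence bounds around $\mu_t$ and splits the regret into two sums. One sum is transferred to the untruncated law through a truncation lemma and Assumption 1, and is then bounded by Gaussian tail integrals. The other leaves the bias $\mathcal E_T$, whose growth is assessed by simulation. Centering at $m_t$ makes the split and the transfer unnecessary, and no bias arises.

The individual tools are known. The identity (3) below is the one used by Takeno et al. (2024) for unconstrained Gaussian processes, and (5) is due to Srinivas et al. (2009). Lemma 1 is a standard property of strongly log-concave laws (see Brascamp and Lieb 1976, Hargé 2004). Zhu et al. (2026) analyze Thompson sampling with such laws in linear bandits, obtaining bounds in terms of the dimension rather than $\gamma_T$. Our contribution is to combine these tools so that the truncation costs nothing.

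*Proof of Theorem 1.* Let $Z_t(p)=(f(p)-m_t(p))/\sigma_t(p)$. If $\sigma_t(p)=0$, the numerator vanishes and we set $Z_t(p)=0$. Lemma 1, applied to the vector $(f(P),f'(P))$ under $Q_t$, gives

$$\mathbb E_t\big[e^{\lambda Z_t(p)}\big]\le e^{\lambda^2/2}.\tag{2}$$

The sampling rule gives $\mathbb E_t[p_tf(p_t)]=\mathbb E_t[p_tm_t(p_t)]=\mathbb E_t[p^*m_t(p^*)]$. Hence

$$\mathbb E_t[p^*f(p^*)-p_tf(p_t)]=\mathbb E_t\big[p^*\sigma_t(p^*)Z_t(p^*)\big].\tag{3}$$

Fix $b\ge0$. The inequality $v\le e^{v-1}$, taken at $v=(b+1)(Z_t(p^*)-b)$, yields

$$Z_t(p^*)\le b+\frac1{b+1}\sum_{p\in P}e^{(b+1)(Z_t(p)-b)-1}.$$

By (2), each summand has conditional mean at most $e^{-(b^2+1)/2}$. Since $0\le p^*\sigma_t(p^*)\le1$ and $p^*$ has the conditional law of $p_t$, substituting in (3) gives

$$\mathbb E_t[p^*f(p^*)-p_tf(p_t)]\le b\,\mathbb E_t[p_t\sigma_t(p_t)]+\frac{d\,e^{-(b^2+1)/2}}{b+1}.\tag{4}$$

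By (1), the numbers $1+\sigma^{-2}\sigma_t^2(p_t)$ are the successive Schur complements of $I+\sigma^{-2}K(P_T,P_T)$, so their product is its determinant. Concavity gives $Lx\le\log(1+\sigma^{-2}x)$ on $[0,1]$. Therefore, on every path,

$$L\sum_{t=1}^T\sigma_t^2(p_t)\le\log\det\big(I+\sigma^{-2}K(P_T,P_T)\big)\le2\gamma_T.\tag{5}$$

Take expectations in (4), sum over $t$, and apply Cauchy–Schwarz and (5) on each path:

$$BR_T\le b\sqrt{\frac{2\gamma_T}{L}}\;\mathbb E\left[\sqrt{\sum_{t=1}^Tp_t^2}\right]+\frac{Td\,e^{-(b^2+1)/2}}{b+1}.\tag{6}$$

Choose $b=\sqrt{2\ell_T}$, which exceeds $0.59$ because $T^2d\ge3$. The last term becomes $\sqrt{2\pi/e}\,/\,((b+1)T)<1.53/1.59<1$. This proves the first inequality, and the second follows from $p_t\le1$. □

## 3 Comparison with the Published Statement

This section checks that Theorem 1 loses nothing relative to WKJ's statement. The proof above does not depend on it.

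WKJ's Assumption 1 requires a constant $c>0$ such that, almost surely, $Q_t(\mathcal M)\ge c$ for all $t$. Under this assumption they state[^2]

$$BR_T\le\mathbb E\left[\sqrt{\sum_{t=1}^Tp_t^2}\right]\sqrt{C\gamma_T\ell_T}+\mathcal E_T+1\le\sqrt{CT\gamma_T\ell_T}+\mathcal E_T+1,\tag{7}$$

with $C=L$ and

$$\mathcal E_T=\sum_{t=1}^T\mathbb E\big[\mu_t(p^*)-\mathbb E_t[f_t(p^*)]\big]=\sum_{t=1}^T\mathbb E[\mu_t(p^*)-m_t(p^*)].$$

The two sums agree because $f_t$ and $p^*$ are conditionally independent. Thus (7) differs from Theorem 1 in the term $\mathcal E_T$ and in the constant $C$.

[^2]: We read their $|A|$ as $d$, their $\sigma_0$ as $\sigma$, and their sum of squared prices as ending at $T$, as their second inequality requires. They print $c\ge0$, but their proof divides by $c$. They also print $p^*=\arg\max_p f(p)$. That benchmark earns no more revenue than ours, so Theorem 1 covers it too.

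### 3.1 Assumption 1 and the Error Term

Dropping $\mathcal E_T$ would weaken (7) if that term were negative. Under WKJ's hypothesis it is zero. Let $P^+$ be the set of prices $p$ with $\mathbb P(p^*=p)>0$. Each $p_t$ has the law of $p^*$, so it lies in $P^+$ almost surely.

**PROPOSITION 1.** *Under Assumption 1, $f(P^+)$ and $f'(P)$ are independent under $Q$ and, almost surely, under every $Q_t$. Consequently $\mathcal E_T=0$.*

*Proof.* Suppose that $\kappa=\operatorname{Cov}_Q(f(p),f'(q))\ne0$ for some $p\in P^+$ and $q\in P$. With positive probability $p_1=p$, and on that event $y_1$ has an everywhere positive density. Under $Q_2$, the variable $f'(q)$ is then Gaussian with mean $\kappa y_1/(k(p,p)+\sigma^2)$ and a variance that does not depend on $y_1$. Hence

$$Q_2(\mathcal M)\le Q_2\big(f'(q)\le0\big)\to0\quad\text{as }\kappa y_1\to\infty,$$

which contradicts Assumption 1.

All these covariances therefore vanish, which gives independence under $Q$. The likelihood involves only $f(P^+)$, so independence persists under $Q_t$. Conditioning on $\mathcal M$ then leaves the law of $f(P^+)$ unchanged, so $m_t=\mu_t$ on $P^+$. □

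**Remark:** The proof of Theorem 1 needs (2) only for $p\in P^+$. Under Assumption 1, this is just the Gaussian moment generating function, so Prékopa's theorem is needed only to go beyond WKJ's hypothesis. That extension matters for the RBF kernel, where $\operatorname{Cov}_Q(f(p),f'(q))\neq0$ whenever $p\ne q$. Assumption 1 fails for this kernel as soon as $d\ge2$, while Theorem 1 still applies.

### 3.2 The Constant

**PROPOSITION 2.** *Fix $\sigma>0$. The bound (7) holds for all horizons, price sets, and kernels satisfying Assumption 1 if and only if $C\ge4/L$.*

*Proof.* Sufficiency follows from Theorem 1 and Proposition 1.

For necessity, take distinct prices $q_1,\dots,q_d\in[1-1/d,1]$. Choose smooth functions $g_i:[0,1]\to[0,1]$ with disjoint supports and $g_i=1$ near $q_i$. Let $f=\sum_i\xi_ig_i$, where the $\xi_i$ are independent standard normal variables. Then $f'(P)=0$, so Assumption 1 holds with $c=1$, and $\mathcal E_T=0$.

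At $T=1$ we have $\gamma_1=L/2$ and $\mathbb E[p_1f(p_1)]=0$. By the standard asymptotics of Gaussian maxima, as $d\to\infty$,

$$BR_1\ge\mathbb E\max_i\xi_i-\frac1d\,\mathbb E\max_i|\xi_i|=(1+o(1))\sqrt{2\log d}.$$

Both bounds in (7) are at most $\sqrt{(CL/2)\log d}+1$. This forces $CL\ge4$. □

**Remark:** The printed constant $C=L$ is therefore valid in general exactly when $L\ge2$, that is, when $\sigma^2\le1/(e^2-1)$. In that range Theorem 1 implies the published inequality as printed. For larger noise the printed inequality is false in general, and $4/L$ is the best possible replacement. The discrepancy appears to be a slip, since WKJ's own bound on the sum of variances has $L$ in the denominator.
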